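\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Condition}[Theorem]{Condition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\textbf{The sharp control width for a class of dissipative highly nonlinear hybrid stochastic delay equations under intermittent feedback based on discrete time observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hybrid stochastic differential delay equations with locally Lipschitz coefficients under a Khasminskii type condition in which the superlinear damping dominates the superlinear delayed term. The delay takes values in $[h',\tau]$ and satisfies the measure condition of Dong and Mao. The controller works for a time $\theta<T$ in each period $T$. We prove that all equations of this class can be stabilized if and only if $kT\le h'\le\tau\le kT+\theta$ for some integer $k\ge0$. In that case a linear feedback with large gain, based on sufficiently frequent observations, gives moment and almost sure exponential stability, however small $\theta/T$ is. Otherwise some scalar equation of the class cannot be driven to zero in probability by any nonanticipating control. For a prescribed controller satisfying a Lyapunov inequality, with asynchronous switching and sufficiently frequent observations, we also improve the width bound and the decay rate of Lan, Meng and Wang. No polynomial growth condition is needed.
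\end{abstract}

\noindent\textbf{MSC 2010:} 60H10, 93E15.

\noindent\textbf{Key words:} hybrid stochastic delay equations; superlinear coefficients; intermittent control; discrete time observations; control width; exponential stability.

\section{Introduction}

A system whose parameters jump at random times and whose evolution depends on its past is often modelled by a hybrid stochastic differential delay equation (SDDE). When such a system is unstable, one would like to stabilize it with a controller that observes it only at discrete times and is switched off as much as possible. A basic question is how short the working time of the controller can be.

Feedback based on discrete time observations was introduced for hybrid stochastic equations in \cite{Mao13}, and much is now known when the coefficients are highly nonlinear. For example, \cite{LMMY} treats observations of both state and mode with a response lag, \cite{DM} introduces a measure condition that admits nondifferentiable delays, and \cite{LDM} combines such delays with discrete observations. In \cite{XM1} the control is applied only in a bounded region of the state space. For equations without delay or switching, \cite{SWZLM} needs only local Lipschitz and Lyapunov conditions, and obtains stability with high probability for an observation gap that depends on the initial state.

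Intermittent control of deterministic delay systems with Lipschitz nonlinearities is studied in \cite{LLH,XC}; a control width at least as large as the delay is a familiar hypothesis in that literature. For hybrid stochastic equations, \cite{MJHM} uses delayed observations, \cite{XM2} develops a Razumikhin method with time-varying functions, and \cite{LX} considers aperiodic control under L\'evy noise. The closest work is that of Lan, Meng and Wang \cite{LMW}, whose model we adopt. Their Theorem 4.5 stabilizes a highly nonlinear hybrid SDDE by periodically intermittent feedback with sampled state and mode. It assumes polynomial growth, a Khasminskii condition of order $q$, two M-matrix conditions and further Lyapunov inequalities. It gives exponential stability in $L^{\bar q}$, $2\le\bar q<q$, when the width $\theta$ is close enough to the period $T$. The rate it provides tends to zero as $\bar q\uparrow q$.

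These criteria are sufficient conditions, and they leave open which restriction on $\theta$ is really needed. We answer this question for the class of equations described by Assumptions \ref{A1}--\ref{A3} below. These are the standing assumptions of \cite{LMW} with polynomial growth removed.

There are three results. The first and main one, Theorem \ref{main}, says that for $0<\theta<T$ every equation of the class with delay in $[h',\tau]$ can be stabilized if and only if
\begin{equation}\label{window}
kT\le h'\le\tau\le kT+\theta\quad\text{for some integer }k\ge0 .
\end{equation}
Sufficiency uses a linear feedback with large gain and small observation gap. Necessity holds against all nonanticipating controls; it concerns the class, since an individual equation may need less. The second result, Theorem \ref{given}, treats a prescribed controller satisfying one Lyapunov inequality, under any schedule with a large enough average working time. For sufficiently frequent observations it contains \cite[Theorem 4.5]{LMW}, with a smaller lower bound on $\theta$ and a larger rate. The third, Theorem \ref{moment}, shows that mean square decay at a rate $\mu$ below an explicit constant $\lambda_*$ implies decay of all moments of order $2\le\bar q\le q$ at the same rate, as well as almost sure decay.

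Several ingredients have precedents. The treatment of the delay comes from \cite{DM}. The principle that superlinear damping takes care of large states underlies \cite{XM1}, time-varying functions adapted to an intermittent schedule appear in \cite{XM2}, and \cite{SWZLM} localizes the observation error to a bounded set. The new points are a weight ordered along the delay, a negative moment estimate valid for all controls, and a bound on the observation error that is uniform in the initial data and needs no growth condition.

Section 2 describes the model. Section 3 contains the moment estimates, and Section 4 the stabilization theorems. Section 5 revisits the example of \cite{LMW}, and Section 6 concludes.

\section{Model description and assumptions}

We write $|\cdot|$ for the Euclidean norm and the trace norm, $\R_+=[0,\infty)$, and $\one_A$ for the indicator of $A$. Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions. It carries an $m$-dimensional $\{\mathcal F_t\}$-Brownian motion $B$ and an independent right-continuous $\{\mathcal F_t\}$-Markov chain $r$ on $S=\{1,\dots,N\}$ with generator $(\gamma_{ij})$. Put $\bar\gamma=\max_i|\gamma_{ii}|$.

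Let $0\le h'\le\tau$ with $\tau>0$, and let $h:\R_+\to[h',\tau]$ be Borel. The equation to be stabilized is
\begin{equation}\label{sde}
dx(t)=f(x(t),y(t),r(t),t)\,dt+g(x(t),y(t),r(t),t)\,dB(t),\qquad y(t):=x(t-h(t)),
\end{equation}
where $f$ and $g$ are Borel with values in $\R^n$ and $\R^{n\times m}$. The initial data are $\xi\in C([-\tau,0];\R^n)$ and $r_0\in S$. We set $x(s)=\xi(-\tau)$ for $s<-\tau$.

Observations are made at deterministic times $0=t_0<t_1<\cdots\to\infty$ with $t_{j+1}-t_j\le\delta$. Let $v(t)=t_j$ on $[t_j,t_{j+1})$ and $z(t)=x(v(t))$. A schedule is a Borel function $I:\R_+\to\{0,1\}$. The controlled system is
\begin{equation}\label{csde}
dx(t)=\big[f(x(t),y(t),r(t),t)+I(t)u(z(t),r(v(t)),t)\big]dt+g(x(t),y(t),r(t),t)\,dB(t).
\end{equation}
The periodic schedule with period $T$ and width $\theta$ is
\begin{equation}\label{per}
I(t)=\sum_{j\ge0}\one_{[jT,jT+\theta)}(t).
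\end{equation}

\begin{Assumption}\label{A1}
With $\mathrm{Leb}$ denoting Lebesgue measure,
\[
h^*:=\limsup_{\Delta\downarrow0}\ \sup_{s\ge-\tau}\frac{\mathrm{Leb}\{t\ge0:t-h(t)\in[s,s+\Delta)\}}{\Delta}<\infty .
\]
\end{Assumption}

Cutting an interval into short pieces shows that the image of $\mathrm{Leb}$ under $t\mapsto t-h(t)$ is at most $h^*\mathrm{Leb}$ on intervals, and hence on Borel sets. So, as in \cite{DM}, every Borel $\varphi\ge0$ satisfies
\begin{equation}\label{delay}
\int_s^t\varphi(l-h(l))\,dl\le h^*\int_{s-\tau}^t\varphi(l)\,dl,\qquad0\le s\le t .
\end{equation}

\begin{Assumption}\label{A2}
For each $R>0$ there is $K_R>0$ such that
\[
|f(x,y,i,t)-f(\bar x,\bar y,i,t)|\vee|g(x,y,i,t)-g(\bar x,\bar y,i,t)|\le K_R(|x-\bar x|+|y-\bar y|)
\]
for all $i,t$ whenever $|x|,|y|,|\bar x|,|\bar y|\le R$.
\end{Assumption}

\begin{Assumption}\label{A3}
There are $p,q>2$, $K>0$, $\alpha_2\ge0$ and $\alpha_1>\alpha_2\frac{q-2+ph^*}{p+q-2}$ such that, for all $(x,y,i,t)$,
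\begin{equation}\label{khas}
x^Tf(x,y,i,t)+\frac{q-1}2|g(x,y,i,t)|^2\le K(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p .
\end{equation}
\end{Assumption}

\begin{Assumption}\label{A4}
The control function is Borel, $u(0,i,t)=0$, and there is $L>0$ with $|u(x,i,t)-u(\bar x,i,t)|\le L|x-\bar x|$ for all $x,\bar x,i,t$.
\end{Assumption}

All four assumptions follow from the hypotheses of \cite[Theorem 4.5]{LMW}. Taking $x=y=0$ in \eqref{khas} gives $g(0,0,i,t)=0$. Taking $y=0$, $x=sf(0,0,i,t)$ and $s\downarrow0$ gives $f(0,0,i,t)=0$.

For $a\in[2,q]$ put
\begin{gather*}
G_a(x)=|x|^2+|x|^a,\qquad D_a(x)=|x|^2+|x|^{a+p-2},\qquad Q(x)=|x|^{q+p-2},\\
\beta_a=a\alpha_1-\frac{a(a-2)\alpha_2}{a+p-2}>0,\qquad\beta_a'=\frac{ap\,\alpha_2}{a+p-2}.
\end{gather*}
The restriction on $\alpha_1$ means that $\beta_q>h^*\beta_q'$. Hence
\[
\lambda_*:=\frac1\tau\log\frac{\beta_q}{h^*\beta_q'}\in(0,\infty],
\]
with $\lambda_*=\infty$ when $\alpha_2=0$. We often use that, for $2\le a<b$ and $\eta>0$,
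\begin{equation}\label{interp}
|x|^a\le|x|^2+|x|^b,\qquad|x|^a\le\eta|x|^b+C_\eta|x|^2 .
\end{equation}
In particular $G_a\le2D_a$, $G_a\le2G_q$ and $D_a\le2D_q$.

A \emph{test function} is a nonnegative finite sum $V(x,i,t)$ of products $w(t)U(x,i)$, with $w$ Lipschitz and $U$ of class $C^2$ in $x$. For almost every $t$ define
\[
\LL_0V=V_t+V_xf+\tfrac12\mathrm{trace}(g^TV_{xx}g)+\sum_j\gamma_{ij}V(x,j,t),\qquad
\LL V=\LL_0V+I(t)V_xu(x,i,t).
\]
By the generalized It\^o formula \cite{MY}, the drift of $V$ along \eqref{csde} is $\LL V+IV_x\tilde u$, where
\[
\tilde u(t)=u(z(t),r(v(t)),t)-u(x(t),r(t),t)
\]
is the observation error.

\section{Moment estimates}

\begin{Theorem}\label{moment}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\delta$ and $I$ be arbitrary.

(i) Equation \eqref{csde} has a unique global solution, and for every $t>0$
\begin{equation}\label{finite}
\sup_{s\le t}\E|x(s)|^q<\infty,\qquad\E\int_0^tQ(x(s))\,ds<\infty .
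\end{equation}

(ii) If $0<\mu<\lambda_*$ and $\sup_{t\ge0}e^{\mu t}\E|x(t)|^2<\infty$, then
\begin{equation}\label{stable}
\sup_{t\ge0}e^{\mu t}\E|x(t)|^{\bar q}<\infty\ \text{ for all }\bar q\in[2,q],\qquad
\limsup_{t\to\infty}\frac{\log|x(t)|}t\le-\frac\mu2\ \text{ a.s.}
\end{equation}
\end{Theorem}

\begin{Remark}
We call \eqref{csde} \emph{stable with rate $\mu$} if \eqref{stable} holds for all initial data. Part (i) is essentially in \cite{DM,LMW}; we include a short proof that covers $h'=0$. Part (ii) replaces the H\"older interpolation in \cite{LMW}, which gives the rate $\mu(q-\bar q)/(q-2)$ and no decay for $\bar q=q$.
\end{Remark}

The proof uses two lemmas. For $a\in[2,q]$ we have $\LL_0|x|^a\le a|x|^{a-2}(x^Tf+\frac{a-1}2|g|^2)$, so \eqref{khas} and Young's inequality give
\begin{equation}\label{power}
\LL_0|x|^a\le2K(a-1)|x|^a+2K|y|^a-\beta_a|x|^{a+p-2}+\beta_a'|y|^{a+p-2}.
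\end{equation}

\begin{Lemma}\label{alg}
Let Assumptions \ref{A1} and \ref{A3} hold. Let $a\in(2,q]$ and $\lambda>0$ satisfy $\beta_a>h^*e^{\lambda\tau}\beta_a'$. There are $c,C>0$ and a combination $H_a(x)$ of $|x|^2$ and $|x|^{a+p-2}$ with positive coefficients such that
\[
\lambda G_a+\LL_0G_a\le C|x|^2-2c|x|^{a+p-2}-h^*e^{\lambda\tau}H_a(x)+H_a(y).
\]
\end{Lemma}

\begin{proof}
Add \eqref{power} for the exponents $2$ and $a$. Both $a$ and $p$ are smaller than $a+p-2$, so by \eqref{interp} the left side is at most
\[
C_\eta|x|^2-(\beta_a-\eta)|x|^{a+p-2}+H_a(y),\qquad H_a(y):=C_\eta|y|^2+(\beta_a'+\eta)|y|^{a+p-2}.
\]
Choose $\eta$ so small that $2c:=\beta_a-\eta-h^*e^{\lambda\tau}(\beta_a'+\eta)>0$.
\end{proof}

\begin{Lemma}\label{energy}
Let Assumptions \ref{A1}--\ref{A4} hold and let $x$ be a global solution of \eqref{csde}.

(i) Let $V$ be a test function, $\lambda>0$, and $H:\R^n\times[-\tau,\infty)\to\R_+$ Borel and locally bounded. Suppose that $F_1,F_2\ge0$ are measurable processes and that, along the solution and for almost every $t$,
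\[
\lambda V+\LL V+IV_x\tilde u\le F_1-F_2-h^*e^{\lambda\tau}H(x(t),t)+H(y(t),t-h(t)).
\]
Then, with a finite constant $C_\xi$ independent of $t$,
\[
e^{\lambda t}\E V(x(t),r(t),t)+\E\int_0^te^{\lambda s}F_2(s)\,ds\le C_\xi+\E\int_0^te^{\lambda s}F_1(s)\,ds .
\]

(ii) For $a\in[2,q]$ there is $C_0$, independent of $\delta$, $I$ and the initial data, such that for $R>0$ and $0\le s\le t$
\[
R^aP\Big(\sup_{[s,t]}|x|\ge R\Big)\le\E|x(s)|^a+C_0\int_{s-\tau}^t\E D_a(x(l))\,dl+L\int_s^t\E|z(l)|^a\,dl .
\]
\end{Lemma}

\begin{proof}
(i) By \eqref{delay}, on every path and for every $t$,
\[
\int_0^te^{\lambda s}H(y(s),s-h(s))\,ds\le h^*e^{\lambda\tau}\int_{-\tau}^te^{\lambda s}H(x(s),s)\,ds .
\]
Apply It\^o's formula to $e^{\lambda t}V$ up to localizing stopping times. The two $H$ terms contribute at most $h^*e^{\lambda\tau}\int_{-\tau}^0H(\xi(s),s)\,ds$. Fatou's lemma removes the localization.

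(ii) By \eqref{power} and $a|x|^{a-1}|z|\le(a-1)|x|^a+|z|^a$, the drift of $|x|^a$ is at most $C(D_a(x)+D_a(y))+L|z|^a$. Apply It\^o's formula on $[s,t]$, stop when $|x|\ge R$ for the first time, and use \eqref{delay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moment}]
(i) The usual truncation argument \cite{MY}, applied on successive observation intervals, gives a unique maximal local solution. For $R>\sup|\xi|$ let $\sigma_R=\inf\{t\ge0:|x(t)|\ge R\}$. Use \eqref{power} with $a=q$, and apply \eqref{delay} pathwise up to $t\wedge\sigma_R$. This gives
\[
\E|x(t\wedge\sigma_R)|^q+(\beta_q-h^*\beta_q')\,\E\int_0^{t\wedge\sigma_R}Q(x(s))\,ds
\le C_\xi+C\int_0^t\sup_{0\le l\le s}\E|x(l\wedge\sigma_R)|^q\,ds ,
\]
with constants independent of $R$. By Gronwall's inequality the left side is at most $C_\xi e^{Ct}$. Hence $P(\sigma_R\le t)\le R^{-q}C_\xi e^{Ct}$, so the solution is global. Letting $R\to\infty$ gives \eqref{finite}.

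(ii) Fix $\lambda\in(\mu,\lambda_*)$ and take $c$ and $H_q$ from Lemma \ref{alg}. Put $\eta=\frac12(\lambda-\mu)e^{-\mu\delta}$. By Young's inequality and \eqref{interp}, the control contributes to the drift of $G_q$ at most
\[
L(2|x|+q|x|^{q-1})|z|\le cQ(x)+C(|x|^2+|z|^2)+\eta|z|^q .
\]
Let $\mathcal N(t)=\sup_{0\le s\le t}e^{\mu s}\E G_q(x(s))$, which is finite by (i). For $s\le t$ we have $\E|z(s)|^q\le e^{\mu\delta}e^{-\mu s}\mathcal N(t)$. By hypothesis, $\E|x(s)|^2+\E|z(s)|^2\le Ce^{-\mu s}$. Lemma \ref{energy}(i) therefore gives
\[
e^{\lambda t}\E G_q(x(t))+c\int_0^te^{\lambda s}\E Q(x(s))\,ds\le e^{(\lambda-\mu)t}\big(C+\tfrac12\mathcal N(t)\big).
\]
As $\mathcal N$ is nondecreasing, $\mathcal N(t)\le2C$ for all $t$. Since $|x|^{\bar q}\le G_q(x)$, the moment bounds follow.

The same display now gives $\int_{j-\tau}^{j+1}\E D_q(x(s))\,ds\le Ce^{-\mu j}$ for integers $j\ge\tau$. For $0<\mu'<\mu$, Lemma \ref{energy}(ii) with $a=2$ yields
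\[
P\Big(\sup_{[j,j+1]}|x|\ge e^{-\mu'j/2}\Big)\le Ce^{-(\mu-\mu')j}.
\]
Apply the Borel--Cantelli lemma and let $\mu'\uparrow\mu$.
\end{proof}

We turn to the observation error. Assumption \ref{A4} and the Markov property at time $v(t)$ give
\begin{equation}\label{err}
\begin{gathered}
|\tilde u|\le L(|x|+|z|),\qquad|\tilde u|\le L|x-z|+2L|z|\one_{\{r(t)\ne r(v(t))\}},\\
\E\big[|z(t)|^2\one_{\{r(t)\ne r(v(t))\}}\big]\le\bar\gamma\delta\,\E|z(t)|^2 .
\end{gathered}
\end{equation}
The usual estimate of $\E|x-z|^2$ involves $\E|f|^2$, which need not be finite here. The next lemma avoids it.

\begin{Lemma}\label{obs}
Let Assumptions \ref{A1}--\ref{A4} hold, let $a\in[2,q]$, and put
\[
M(t)=\sup_{t-\tau-2\le s\le t}\E G_a(x(s)),\qquad J(t)=\int_{t-2\tau-1}^t\E D_a(x(s))\,ds .
\]
For each $\eta>0$ there is $\delta_0\in(0,1]$, independent of $I$ and the initial data, such that for $\delta\le\delta_0$ and $t\ge0$
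\[
\E\big[(|x(t)|+|x(t)|^{a-1})|\tilde u(t)|\big]\le\eta\big(\E D_a(x(t))+M(t)+J(t)\big).
\]
\end{Lemma}

\begin{proof}
Fix $t$, omit it from the notation, and write $\zeta=(|x|+|x|^{a-1})|\tilde u|$. Let $\delta\le1\le R\le R'$ and
\[
A=\Big\{\sup_{t-\tau-1\le s\le t}|x(s)|\ge R'\Big\}.
\]
With $C_1=C_0+1+L(\tau+1)$ we have
\begin{equation}\label{bad}
(R')^aP(A)\le C_1(M+J).
\end{equation}
Indeed, the path is deterministic at negative times. If it reaches the level $R'$ at a negative time of the window, then $(R')^a\le M$. Otherwise apply Lemma \ref{energy}(ii) with $s=(t-\tau-1)\vee0$. We now split $\Omega$ into three events.

\emph{The event $\{|x|>R\}$.} Put $b=R^{(p-2)/2}\ge1$. Here $|x|^a\le b^{-2}D_a(x)$. Moreover $|x|^{a-1}|z|\le b|x|^a+b^{1-a}|z|^a$. Thus
\[
\zeta\le2L(|x|^a+|x|^{a-1}|z|)\le4Lb^{-1}(D_a(x)+|z|^a),
\]
and this event contributes at most
\begin{equation}\label{e1}
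4LR^{1-p/2}\big(\E D_a(x)+M\big).
\end{equation}

\emph{The event $\{|x|\le R\}\cap A$.} Here $\zeta\le2LR^{a-1}\big(2R'+(R')^{1-a}|z|^a\big)$. By \eqref{bad} the contribution is at most
\begin{equation}\label{e2}
2L(2C_1+1)(R/R')^{a-1}(M+J).
\end{equation}

\emph{The event $\{|x|\le R\}\cap A^c$.} Here $\zeta\le2R^{a-2}|x||\tilde u|$. Let $\chi(l)$ be the indicator of $\{|x(l)|\vee|y(l)|\le R'\}$. On $A^c$ it equals $1$ throughout $[v(t),t]$. So, almost surely on $A^c$,
\[
x-z=\int_{v(t)}^t(\chi f+Iu)\,dl+\int_{v(t)}^t\chi g\,dB(l).
\]
On this time interval the $L^2(\Omega)$ norms of $\chi f$ and $\chi g$ are at most $2K_{R'}\sqrt M$, and that of $u$ is at most $L\sqrt M$. Hence $\|(x-z)\one_{A^c}\|_{L^2}\le(4K_{R'}+L)\sqrt{\delta M}$. By \eqref{err} and the Cauchy--Schwarz inequality the contribution is at most
\begin{equation}\label{e3}
2LR^{a-2}\big(4K_{R'}+L+2\sqrt{\bar\gamma}\big)\sqrt\delta\,M .
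\end{equation}

Choose first $R$, then $R'$, and then $\delta_0$, so that the coefficients in \eqref{e1}--\eqref{e3} are each at most $\eta/3$.
\end{proof}

Consequently a strict Lyapunov inequality for continuous observation remains effective under frequent discrete observation.

\begin{Lemma}\label{crit}
Let Assumptions \ref{A1}--\ref{A4} hold, $a\in[2,q]$ and $\mu,c_1,c_2,c_3>0$. Suppose that a test function $V$ and a Borel function $H$ on $\R^n\times[-\tau,\infty)$ satisfy
\begin{equation}\label{bounds}
c_1G_a\le V\le c_2G_a,\qquad|V_x|\le c_2(|x|+|x|^{a-1}),\qquad0\le H\le c_2D_a,
\end{equation}
and that, for almost every $t$ and all $x,y,i$,
\begin{equation}\label{lyap}
\mu V+\LL V\le-c_3D_a(x)-h^*e^{\mu\tau}H(x,t)+H(y,t-h(t)).
\end{equation}
Then there is $\delta^*>0$ such that $\sup_{t\ge0}e^{\mu t}\E|x(t)|^2<\infty$ for all $\delta\le\delta^*$ and all initial data.
\end{Lemma}

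\begin{proof}
Since $V\le2c_2D_a$ and $H\le c_2D_a$, inequality \eqref{lyap} remains true with some $\lambda>\mu$ in place of $\mu$ and $c_3/2$ in place of $c_3$. Choose $\eta>0$ with
\[
c_2\eta\big(1+(2\tau+1)e^{\lambda(2\tau+1)}\big)\le\frac{c_3}2,\qquad\frac{c_2\eta e^{\mu(\tau+2)}}{\lambda-\mu}\le\frac{c_1}2,
\]
and let $\delta^*$ be the corresponding $\delta_0$ of Lemma \ref{obs}. Lemmas \ref{energy}(i) and \ref{obs} give
\begin{multline*}
c_1e^{\lambda t}\E G_a(x(t))+\frac{c_3}2\int_0^te^{\lambda s}\E D_a(x(s))\,ds\\
\le C_\xi+c_2\eta\int_0^te^{\lambda s}\big(\E D_a(x(s))+J(s)+M(s)\big)ds .
\end{multline*}
All terms are finite by \eqref{finite}. By Fubini's theorem,
\[
\int_0^te^{\lambda s}J(s)\,ds\le(2\tau+1)e^{\lambda(2\tau+1)}\int_{-2\tau-1}^te^{\lambda s}\E D_a(x(s))\,ds .
\]
So the terms with $\E D_a$ and $J$ are absorbed by the left side, up to a constant depending on $\xi$.

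Now let $\mathcal N(t)=\sup_{0\le s\le t}e^{\mu s}\E G_a(x(s))$. For $s\le t$ we have
\[
M(s)\le e^{\mu(\tau+2)}e^{-\mu s}\Big(\mathcal N(t)+\sup_{[-\tau,0]}G_a(\xi)\Big).
\]
Integrating and multiplying by $e^{-(\lambda-\mu)t}$, we obtain $c_1e^{\mu t}\E G_a(x(t))\le C_\xi'+\frac{c_1}2\mathcal N(t)$. Hence $\mathcal N$ is bounded.
\end{proof}

\section{Main results}

Let $\mathcal C(h',\tau)$ be the class of all equations \eqref{sde}, in any dimension, that have delay in $[h',\tau]$ and satisfy Assumptions \ref{A1}--\ref{A3}. An \emph{admissible input} is a progressively measurable process $\pi(t)$ with locally integrable paths, used in \eqref{csde} in place of $u(z(t),r(v(t)),t)$. It may be arbitrarily large and may depend on the whole past.

\begin{Theorem}\label{main}
Let $I$ be the periodic schedule \eqref{per} with $0<\theta<T$. The following are equivalent.
\begin{itemize}
\item[(i)] $kT\le h'\le\tau\le kT+\theta$ for some integer $k\ge0$.
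\item[(ii)] For every equation in $\mathcal C(h',\tau)$ and every $\mu\in(0,\lambda_*)$ there are $\kappa,\delta^*>0$ such that \eqref{csde} with $u=-\kappa x$ is stable with rate $\mu$ whenever $\delta\le\delta^*$.
\item[(iii)] For every equation in $\mathcal C(h',\tau)$ and all initial data, some admissible input yields a solution with $x(t)\to0$ in probability as $t\to\infty$.
\end{itemize}
\end{Theorem}

\begin{Remark}
If $h'<T$, then (i) says that $\theta\ge\tau$, however long the period is. For a constant delay $h$ it says that $\theta\ge h-T\lfloor h/T\rfloor$. In particular every positive width suffices when $h$ is a multiple of $T$.
\end{Remark}

We deduce Theorem \ref{main} from two results. The first also covers aperiodic schedules of the following kind.

\begin{Condition}\label{sched}
The schedule is the indicator of $\bigcup_j[s_j,s_j')$, where $0=s_0<s_0'\le s_1<s_1'\le\cdots$. There are $\theta,T_1>0$ such that every control interval $[s_j,s_j')$ has length at least $\theta$ and every rest interval $[s_j',s_{j+1})$ has length at most $T_1$.
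\end{Condition}

\begin{Theorem}\label{suff}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\mu\in(0,\lambda_*)$. There is $T_*>0$, independent of the schedule, with the following property. Suppose that Condition \ref{sched} holds together with one of
\begin{itemize}
\item[(a)] $I$ is given by \eqref{per} with $\theta<T$, and \eqref{window} holds;
\item[(b)] $\theta\ge\tau$;
\item[(c)] $T_1\le T_*$.
\end{itemize}
Then there is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, there is $\delta^*>0$ for which \eqref{csde} with $u=-\kappa x$ and $\delta\le\delta^*$ is stable with rate $\mu$.
\end{Theorem}

\begin{proof}
We use a weight that decreases during rest and is restored during control. The weight multiplies a power lower than $q$, so that the damping of the unweighted $q$-th power can absorb the large delayed terms it creates.

\emph{Step 1: constants.} Put $\Theta=h^*e^{\mu\tau}$. Since $\beta_q>\Theta\beta_q'$, by continuity there is $a\in(2,q)$ with $\beta_a>\Theta\beta_a'$. Lemma \ref{alg} gives $c,C_2>0$ such that
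\begin{equation}\label{two}
\begin{aligned}
\mu G_q+\LL_0G_q&\le C_2|x|^2-2cQ(x)-\Theta H_q(x)+H_q(y),\\
\mu G_a+\LL_0G_a&\le C_2|x|^2-\Theta H_a(x)+H_a(y).
\end{aligned}
\end{equation}
Let $\nu=2C_2+1$ and $W=\exp(\nu(T_1\vee1)+1)$. Because $a<q$, \eqref{interp} provides $\Lambda=\Lambda(W)\ge1$ with
\begin{equation}\label{absorb}
\Theta WH_a(x)\le cQ(x)+\Lambda|x|^2 .
\end{equation}
Define
\[
T_*=\frac1{\Lambda(e^{\nu+1})}\le1,\qquad\kappa_0=\tfrac12\big(\nu+\Lambda+(\Lambda\vee\theta^{-1})\log W\big).
\]

\emph{Step 2: the weight.} Let $\ell(t)$ be the distance from $t$ to the right end of the control or rest interval containing $t$. On rest intervals put
\[
\phi(t)=\nu\ell(t)+\min\{\Lambda\ell(t),1\}.
\]
On $[s_j,s_j')$ put $\phi=0$ while $\ell\ge\theta\wedge\Lambda^{-1}$. On the remaining part let $\phi$ rise linearly to its initial value on the next rest interval, or remain $0$ if that interval is empty. Then $\phi$ is Lipschitz, and $w=e^\phi$ satisfies $1\le w\le W$.

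Let $\mathcal O$ be the set of rest times with $\ell>\Lambda^{-1}$, and let $\chi$ be the indicator of $[-\tau,\infty)\setminus\mathcal O$. Almost everywhere, $\phi'=-\nu-\Lambda\chi$ on rest intervals and $\phi'\le(\Lambda\vee\theta^{-1})\log W$ on control intervals. So for $\kappa\ge\kappa_0$
\begin{equation}\label{slope}
\phi'-2\kappa I\le-\nu-\Lambda\chi\quad\text{a.e.}
\end{equation}

\emph{Step 3: the weight is ordered along the delay.} Put $\hat w=w$ on $\mathcal O$ and $\hat w=W$ on $[-\tau,\infty)\setminus\mathcal O$. We claim that
\begin{equation}\label{order}
w(t)\le\hat w(t-h(t)),\qquad t\ge0 .
\end{equation}
This is clear unless $s=t-h(t)$ lies in $\mathcal O$. In case (c) the set $\mathcal O$ is empty. In case (a) put $t'=t-kT$, so that $w(t')=w(t)$ by periodicity. In case (b) put $t'=t$. In both cases $s\le t'\le s+\theta$.

If $t'$ lies in the same rest interval as $s$, then $\phi(t')\le\phi(s)$, because $\phi$ decreases there. Otherwise $t'$ lies in the next control interval, which starts at $s+\ell(s)$ and has length at least $\theta$. Then
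\[
\ell(t')\ge s+\ell(s)+\theta-t'\ge\ell(s)>\Lambda^{-1},
\]
so $\phi(t')=0$. This proves \eqref{order}.

\emph{Step 4: the Lyapunov inequality.} Set
\[
V(x,t)=G_q(x)+w(t)G_a(x),\qquad H(x,s)=H_q(x)+\hat w(s)H_a(x).
\]
These functions satisfy \eqref{bounds} with exponent $q$. Since $V_xx\ge2wG_a$, the control contributes at most $-2\kappa IwG_a$ to $\LL V$. Using first \eqref{two} and \eqref{order}, and then \eqref{absorb} and \eqref{slope}, we obtain
\begin{align*}
&\mu V+\LL V+\Theta H(x,t)-H(y,t-h(t))\\
&\quad\le C_2(1+w)|x|^2-2cQ(x)+\Theta(\hat w-w)H_a(x)+(\phi'-2\kappa I)wG_a(x)\\
&\quad\le2C_2w|x|^2-2cQ(x)+\chi\big(cQ(x)+\Lambda|x|^2\big)-(\nu+\Lambda\chi)w|x|^2\\
&\quad\le-|x|^2-cQ(x).
\end{align*}
This is \eqref{lyap} with exponent $q$. Lemma \ref{crit} with $L=\kappa$ and Theorem \ref{moment}(ii) finish the proof.
\end{proof}

The second result describes what goes wrong when \eqref{window} fails. The delay then carries the state from a late part of one rest interval to an early part of another, and the controller is bypassed.

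\begin{Theorem}\label{nec}
Let $I$ be given by \eqref{per}, and let $h=kT+d$ with an integer $k\ge0$ and $0<\theta<d<T$. There are $b,\rho>0$ and an unbounded set $\mathcal T\subset\R_+$ such that, for every admissible input $\pi$, the solution of the scalar equation
\begin{equation}\label{counter}
dx(t)=\big[-|x(t)|^{1/2}x(t)+I(t)\pi(t)\big]dt+b\,x(t-h)\,dB(t),\qquad\xi\equiv1,
\end{equation}
satisfies $P(|x(t)|>\rho)\ge\frac12$ for all $t\in\mathcal T$.
\end{Theorem}

\begin{proof}
We bound the negative moment $\Pi(t)=\E|x(t)|^{-1/2}\in(0,\infty]$.

\emph{Step 1: a solution of the heat equation.} Let $Z$ be standard normal and put $\Psi(x,\sigma)=\E|x+\sqrt\sigma Z|^{-1/2}$ for $\sigma>0$. This function is smooth and $\Psi_\sigma=\frac12\Psi_{xx}$. There is an absolute constant $C_*\ge1$ with
\begin{equation}\label{heat}
\Psi(x,\sigma)\le C_*(|x|+\sqrt\sigma)^{-1/2},\qquad|\Psi_x(x,\sigma)|\le C_*(|x|+\sqrt\sigma)^{-3/2}.
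\end{equation}
By scaling it is enough to check this for $\sigma=1$. Write $|x|^{-1/2}=\psi_1+\psi_2$, where $\psi_1$ is integrable with compact support, and $\psi_2$ is smooth with $|\psi_2|\le C(1+|x|)^{-1/2}$ and $|\psi_2'|\le C(1+|x|)^{-3/2}$. The Gaussian convolution of $\psi_1$ and its derivative decay faster than any power. That of $\psi_2$ inherits the two bounds, since $(1+|x+Z|)^{-1}\le(1+|Z|)(1+|x|)^{-1}$.

\emph{Step 2: one step without control.} Let $[s,t]$ lie in the closure of a rest interval, with $t-s\le h$. For $l\in[s,t]$ put
\[
\Sigma(l)=b^2\int_l^tx(l'-h)^2\,dl'.
\]
Since $t-h\le s$, this is $\mathcal F_s$-measurable. So for $\epsilon>0$ It\^o's formula applies to $\Psi(x(l),\Sigma(l)+\epsilon)$. The terms with $\Psi_\sigma$ and $\Psi_{xx}$ cancel. The remaining drift is $-|x|^{1/2}x\Psi_x$, whose absolute value is at most $C_*$ by \eqref{heat}. The process itself is bounded by $C_*\epsilon^{-1/4}$, so its local martingale part is a martingale. Therefore
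\[
\E\Psi(x(t),\epsilon)\le\E\Psi(x(s),\Sigma(s)+\epsilon)+C_*T .
\]
Apply \eqref{heat} on the right and Fatou's lemma on the left as $\epsilon\downarrow0$. This gives $\Pi(t)\le C_*\E(|x(s)|+\sqrt{\Sigma(s)})^{-1/2}+C_*T$. Dropping $\Sigma(s)$ yields
\begin{equation}\label{st1}
\Pi(t)\le C_*\Pi(s)+C_*T .
\end{equation}
If instead we drop $|x(s)|$ and apply Jensen's inequality to the time average in $\Sigma(s)$ and the convex function $\sigma\mapsto\sigma^{-1/4}$, we get, for $s<t$,
\begin{equation}\label{st2}
\Pi(t)\le C_*\big(b^2(t-s)\big)^{-1/4}\sup_{[s-h,t-h]}\Pi+C_*T .
\end{equation}

\emph{Step 3: iteration.} Put $\Delta=(d-\theta)\wedge(T-d)$, so that $0<\Delta<h$. Let $T'=(k+1)T$ and, for $j\ge0$,
\[
\mathcal J_j=jT'+[\theta,\theta+\Delta],\qquad\Pi_j=\sup_{\mathcal J_j-h}\Pi .
\]
Since $\mathcal J_0-h\subset[-h,0]$, we have $\Pi_0=1$. By the choice of $\Delta$,
\[
\mathcal J_{j+1}-h=jT'+[T+\theta-d,\,T+\theta-d+\Delta]\subset jT'+[\theta+\Delta,T].
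\]
So $\mathcal J_{j+1}-h$ follows $\mathcal J_j$ within the closure of the same rest interval. Each of its points is reached from the right end of $\mathcal J_j$ in at most $n_0=\lceil T/h\rceil$ steps of length at most $h$. Apply \eqref{st2} on $\mathcal J_j$ and \eqref{st1} on these steps:
\[
\Pi_{j+1}\le C_*^{n_0+1}(b^2\Delta)^{-1/4}\,\Pi_j+(n_0+1)C_*^{n_0+1}T .
\]
For $b=4C_*^{2n_0+2}\Delta^{-1/2}$ the coefficient of $\Pi_j$ is $\frac12$. Hence $\Pi_j\le\bar\Pi:=1+2(n_0+1)C_*^{n_0+1}T$ for all $j$, whatever $\pi$ is. On $\mathcal T=\bigcup_{j\ge1}(\mathcal J_j-h)$, Markov's inequality gives $P(|x(t)|\le\rho)\le\rho^{1/2}\bar\Pi$. Take $\rho=(2\bar\Pi)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{suff}(a) shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails. The closed intervals $[kT,kT+\theta]$ are separated by gaps, and $[h',\tau]$ lies in none of them. So it contains a point $h=kT+d$ with $\theta<d<T$. Consider \eqref{counter} with this constant delay. Its coefficients are locally Lipschitz and $h^*=1$. Moreover \eqref{khas} holds for any $q>2$ with $p=\frac52$, $\alpha_1=1$, $\alpha_2=0$ and $K=(q-1)b^2/2$. Thus the uncontrolled equation belongs to $\mathcal C(h',\tau)$, and (iii) fails by Theorem \ref{nec}.
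\end{proof}

The coefficients in \eqref{counter} grow polynomially, so Theorem \ref{main} remains true if polynomial growth is added to the definition of the class.

In Theorem \ref{suff} the gain is ours to choose. We now consider a prescribed, possibly mode dependent, controller, and assume no relation between the schedule and the delay.

\begin{Condition}\label{cond}
There are $a\in[2,q]$, a test function $U(x,i)$ and a continuous function $H(x)$ satisfying \eqref{bounds} with $V=U$, and constants $\varepsilon,c_3>0$ and $\nu,b_0,b_1,b_2,b_3\ge0$, such that for all $(x,y,i,t)$
\begin{multline*}
\LL U+\big[\varepsilon I-\nu(1-I)\big]U+I\big(b_0|x|^2+b_1|U_x|^2\big)+b_2|f|^2+b_3|g|^2\\
\le-c_3D_a(x)-h^*e^{\varepsilon\tau}H(x)+H(y).
\end{multline*}
\end{Condition}

The constants $b_j$ may all be zero. They serve only to give a simple bound on $\delta$.

\begin{Theorem}\label{given}
Let Assumptions \ref{A1}--\ref{A4} and Condition \ref{cond} hold. Suppose that there are $T_0\ge0$ and $\vartheta\in(\frac\nu{\varepsilon+\nu},1]$ with
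\begin{equation}\label{avg}
\int_s^tI(l)\,dl\ge\vartheta(t-s)-T_0,\qquad0\le s\le t,
\end{equation}
and put $\mu_0=\varepsilon\vartheta-\nu(1-\vartheta)>0$.

(i) There is $\delta^*>0$ such that, for $\delta\le\delta^*$, we have $\sup_{t\ge0}e^{\mu_0t}\E|x(t)|^2<\infty$ for all initial data, and \eqref{csde} is stable with every rate $\mu\in(0,\mu_0]\cap(0,\lambda_*)$.

(ii) If $b_0,\dots,b_3$ are positive, the same conclusions hold whenever
\begin{equation}\label{delta}
\begin{gathered}
12L^2\delta^2\le1,\qquad8\bar\gamma\delta\le1,\qquad4L^2\delta(3L^2\delta+\bar\gamma)\le b_0b_1,\\
6L^2\delta^2e^{\varepsilon\delta}\le b_1b_2,\qquad6L^2\delta e^{\varepsilon\delta}\le b_1b_3 .
\end{gathered}
\end{equation}
\end{Theorem}

\begin{proof}
By Theorem \ref{moment}(ii) it suffices to prove the mean square bound.

(i) For $t\ge0$ let
\[
\phi(t)=(\varepsilon+\nu)\sup_{t'\ge t}\int_t^{t'}(\vartheta-I(l))\,dl,
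\]
and let $\phi(t)=\phi(0)$ for $t<0$. By \eqref{avg}, $0\le\phi\le(\varepsilon+\nu)T_0$. For $0\le s\le t$,
\[
(\varepsilon+\nu)\int_s^t(\vartheta-I)\,dl\le\phi(s)-\phi(t)\le(\varepsilon+\nu)(t-s).
\]
So $\phi$ is Lipschitz and $\mu_0+\phi'\le\varepsilon I-\nu(1-I)\le\varepsilon$ almost everywhere on $\R_+$. Put $w=e^\phi$. Since $\mu_0\le\varepsilon$, we have $w(t)\le e^{(\varepsilon-\mu_0)\tau}w(t-h(t))$. Let
\[
V=wU,\qquad\hat H(x,s)=e^{(\varepsilon-\mu_0)\tau}w(s)H(x).
\]
Multiplying Condition \ref{cond} by $w\ge1$ gives
\begin{multline}\label{full}
\mu_0V+\LL V+w\big[I(b_0|x|^2+b_1|U_x|^2)+b_2|f|^2+b_3|g|^2\big]\\
\le-c_3D_a(x)-h^*e^{\mu_0\tau}\hat H(x,t)+\hat H(y,t-h(t)).
\end{multline}
As $w$ is bounded, Lemma \ref{crit} applies.

(ii) Here we use the customary estimate of $x-z$, as in \cite{LMW}. Put $\omega(t)=e^{\mu_0t}w(t)$. By \eqref{full}, the inequality $U_x\tilde u\le b_1|U_x|^2+|\tilde u|^2/(4b_1)$ and Lemma \ref{energy}(i),
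\begin{equation}\label{expl}
\omega(t)\E U(x(t),r(t))+\int_0^t\omega\,\E\big[b_0I|x|^2+b_2|f|^2+b_3|g|^2\big]ds\le C_\xi+\int_0^t\omega I\,\frac{\E|\tilde u|^2}{4b_1}\,ds .
\end{equation}
The right side is finite, so $\E|f|^2$ and $\E|g|^2$ are locally integrable. Put
\[
F(t)=\int_{v(t)}^t(\delta\E|f|^2+\E|g|^2)\,dl .
\]
Equation \eqref{csde} gives $\E|x-z|^2\le3F+3L^2\delta^2\E|z|^2$. Since $\E|z|^2\le2\E|x|^2+2\E|x-z|^2$ and $12L^2\delta^2\le1$, it follows that
\[
\E|x-z|^2\le6F+12L^2\delta^2\E|x|^2 .
\]
By \eqref{err} and $8\bar\gamma\delta\le1$,
\[
\E|\tilde u|^2\le4L^2\E|x-z|^2+16L^2\bar\gamma\delta\,\E|x|^2\le24L^2F+16L^2\delta(3L^2\delta+\bar\gamma)\E|x|^2 .
\]
Finally $\omega(t)\le e^{\varepsilon(t-s)}\omega(s)$ for $0\le s\le t$, so
\[
\int_0^t\omega F\,ds\le\delta e^{\varepsilon\delta}\int_0^t\omega\,(\delta\E|f|^2+\E|g|^2)\,ds .
\]
By \eqref{delta}, the integral on the right of \eqref{expl} is therefore at most the integral on the left. Hence $c_1e^{\mu_0t}\E|x(t)|^2\le C_\xi$.
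\end{proof}

\begin{Remark}
We compare Theorem \ref{given} with \cite[Theorem 4.5]{LMW}. In this remark $U,W,\varepsilon,q_1,\gamma_j,\gamma_j',a_j$ and $C_j$ have their meaning in that paper. In particular
\[
C_4=(\gamma_5\vee\gamma_6\vee\gamma_5'\vee\gamma_6')h^*e^{\varepsilon\tau},\qquad
a_1|x|^2\le U\le(a_2+a_3)|x|^2+\frac{a_3}{\gamma_7}W .
\]
There $\varepsilon$ is chosen so that $C_4\le C_1\wedge C_2\wedge C_3$, which implies
\[
\gamma_4-\varepsilon(a_2+a_3)>C_4,\qquad1-\frac{\varepsilon a_3}{\gamma_7}>C_4,\qquad C_5>\gamma_4'+\varepsilon a_1+C_4 .
\]
Choose $\nu$ with $\gamma_4'+C_4<a_1\nu<C_5-\varepsilon a_1$. Then Condition 4.3 of \cite{LMW} implies our Condition \ref{cond} with $a=q_1+1$, all $b_j=0$, and $h^*e^{\varepsilon\tau}H=C_4(|x|^2+W)$. The schedule \eqref{per} satisfies \eqref{avg} with $\vartheta=\theta/T$ and $T_0=\theta$. So
\[
\mu_0=\varepsilon-(\varepsilon+\nu)\Big(1-\frac\theta T\Big)\ge\varepsilon-\frac{C_5}{a_1}\Big(1-\frac\theta T\Big).
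\]
The mean square rate in \cite{LMW} is the last expression minus a positive logarithmic term. Thus, for small $\delta$, every width admitted there is admitted here, with a strictly larger rate.

We do not claim that our range of $\delta$ always contains that of \cite{LMW}. However, Theorem \ref{moment}(ii) holds for every $\delta$. It therefore extends the conclusion of \cite{LMW} to $\bar q=q$, and to almost sure stability, on the whole of that range.
\end{Remark}

\section{An example}

We take the scalar example of \cite{LMW}. The chain has two states with $\gamma_{12}=2$ and $\gamma_{21}=1$, and
\begin{align*}
f(x,y,1,t)&=0.5x-12x^3+0.2y+0.5y^3,&g(x,y,1,t)&=0.4y+0.5y^2,\\
f(x,y,2,t)&=0.8x-15x^3+0.4y+0.8y^3,&g(x,y,2,t)&=0.5y+0.6y^2 .
\end{align*}
The delay is $h(t)=0.15+0.05(-1)^j(t-j)$ on $[j,j+1)$, so $\tau=0.2$ and $h^*=800/399$. Assumption \ref{A3} holds with $p=4$, $q=7$, $K=1.85$, $\alpha_1=11.875$ and $\alpha_2=2.58$, which gives $\lambda_*>7.5$. For $T=1$, $u(x,1,t)=-8x$, $u(x,2,t)=-9x$ and $\delta=10^{-5}$, the range reported in \cite{LMW} is $\theta>0.8089$.

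We first keep this controller, so that $L=9$ and $\bar\gamma=2$. Write $X=|x|$ and $Y=|y|$. In both modes
\begin{gather*}
xf\le0.8X^2-12X^4+0.4XY+0.8XY^3,\qquad g^2\le0.4Y^2+0.96Y^4,\\
f^2\le17(0.8X^2+15X^6+0.4Y^2+0.8Y^6).
\end{gather*}
Let $U=x^2+x^4/4$, so that $\LL_0U=(2+x^2)xf+(1+1.5x^2)g^2$. Use $0.8XY\le0.8X^2+0.2Y^2$, and apply $X^iY^j\le(iX^{i+j}+jY^{i+j})/(i+j)$ to the other mixed terms. This gives
\[
\LL_0U\le2.4X^2-22.2X^4-11.12X^6+0.6Y^2+2.56Y^4+1.36Y^6 .
\]
Take $\varepsilon=5$, $\nu=6$, $b_0=b_1=1$, $b_2=0.001$, $b_3=0.1$ and $H(x)=0.65X^2+2.7X^4+1.4X^6$. Since $h^*e^{\varepsilon\tau}<5.5$,
\[
\LL_0U+b_2f^2+b_3g^2+h^*e^{\varepsilon\tau}H(x)-H(y)\le5.99X^2-7X^4-3X^6 .
\]
The remaining terms in Condition \ref{cond} are $-6U\le-6X^2$ when $I=0$, and
\[
U_xu+5U+x^2+U_x^2\le-6X^2-2.75X^4+X^6
\]
when $I=1$. So the condition holds with $a=4$ and $c_3=0.01$. Direct substitution shows that $\delta=2\times10^{-4}$ satisfies \eqref{delta}. By Theorem \ref{given}, the system is stable with rate $11\theta-6$ for every $\theta\in(6/11,1]$.

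\begin{center}
\begin{tabular}{l|c|c}
Same controller, $T=1$&Reported in \cite{LMW}&Theorem \ref{given}\\\hline
Control width&$\theta>0.8089$&$\theta>6/11\approx0.5455$\\
Observation gap&$10^{-5}$&$2\times10^{-4}$\\
Moments&$2\le\bar q<7$&$2\le\bar q\le7$\\
Rate of $\E|x|^{\bar q}$ at $\theta=0.9$&$1.0368\,(7-\bar q)/5$&$3.9$
\end{tabular}
\end{center}

If the gain may be increased and $\delta$ decreased, Theorem \ref{suff} gives much more. The width $\theta=0.2$ then yields stability with rate $7.5$ for every period $T>0.2$, with $\kappa$ and $\delta$ depending on $T$.

\section{Concluding remark}

For the class defined by Assumptions \ref{A1}--\ref{A3}, stabilizability under a periodic schedule with $0<\theta<T$ is decided by the position of the delay range relative to the period, as expressed in \eqref{window}. No lower bound on $\theta/T$ and no polynomial growth condition is needed. Whenever arbitrary nonanticipating controls can stabilize the whole class, linear feedback based on discrete observations can do so too. The gain and the observation gap produced by the proof are conservative, and we do not claim that the rate bound $\lambda_*$ is optimal.

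\end{document}
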